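# The Minimax MSE on Gross Error Neighborhoods to Third Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel (2010a) asks whether first order robust optimality entails second order optimality, and studies the question for monotone M-estimators on shrinking neighborhoods. We answer it among all estimators, on neighborhoods of fixed size. For a smooth, symmetric, log-concave location model, the minimax mean squared error (MSE) is $B^2+\sigma^2/n+(C+o(1))/(n\log n)$, with all three constants explicit. The first term is the square of Huber's minimax bias. No monotone translation equivariant estimator attains the second: the median is best among them, and it loses a fixed proportion of the sample. The third term comes from an extremal problem for band-limited functions. It is attained by one-step estimators whose scores are deconvolutions of Vaaler's approximation to the sign function. The least favorable contaminations are fine combs in the center of the data.

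## 1 Motivation/introduction

Huber (1964) showed that the median minimizes the maximal asymptotic bias on a gross error neighborhood of a symmetric unimodal location model. If $B$ is this bias, the minimax MSE tends to $B^2$. The limit does not tell how to balance bias against sampling error. That is decided by higher order terms.

Ruckdeschel (2010b, 2010c) computes such terms for monotone M-estimators and for the median, on the shrinking neighborhoods of Rieder (1994). Ruckdeschel (2010a) uses them to examine the principle of Pfanzagl (1979) that first order efficiency implies second order efficiency. Under symmetry he finds that Huber's scores remain optimal, with a smaller clipping height. These results compare M-estimators with one another. They leave open what the minimax MSE is, and whether M-estimators reach it.

We answer both questions for each fixed contamination fraction $\varepsilon\in(0,1/2)$. Let $R_n$ denote the maximal MSE. With the constants defined in (2.2),

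$$\inf_{\text{all }S_n}R_n(S_n)=B^2+\frac{\sigma^2}{n}+\frac{4\pi^2B\lambda}{3I}\,\frac{1+o(1)}{n\log n},\tag{1.1}$$

whereas

$$\inf_{\text{monotone equivariant }S_n}R_n(S_n)=B^2+\frac{(1+B\lambda)\sigma^2+o(1)}{n}.\tag{1.2}$$

As $B\lambda>0$, no choice of monotone scores is second order optimal, even if the scores vary with $n$.

Earlier results for fixed $\varepsilon$ are of other kinds. Huber (1968) solves the finite sample minimax problem for over- and undershooting probabilities, and Chan et al. (2024) treat a large deviation criterion. Martin and Zamar (1993) and Fraiman et al. (2001) optimize criteria built from the asymptotic bias and variance of M-estimators. Minimax theorems over all estimators, such as Chen et al. (2016) and, for adversarial corruption, Peng and Neykov (2026), give the risk up to constant factors. Second order minimax theory for ideal models goes back to Levit (1980) and Bickel (1981).

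Our proofs borrow several ideas. Sample splitting in one-step constructions is used as in Schick (1986), and the correction of scores for a normal error as in Stefanski (1989). The preliminary step of our estimator is in the spirit of Donoho and Liu (1988). Pairing an approximation problem with a dual pair of priors follows Lepski et al. (1999) and Cai and Low (2011). The extremal function is that of Vaaler (1985).

**Notation 1.1.** We put $\hat b(\omega)=\int b(x)e^{-i\omega x}dx$. We write $\tilde O(a_n)$ for $O(a_n\log^Cn)$ with some $C$, and call a term *negligible* if it is $O(n^{-j})$ for every $j$. Constants may depend on the ideal density, on $\varepsilon$, and on tuning parameters held fixed. They never depend on $n$, the location or the contamination. Throughout, $n$ is large.

**Organization of the paper.** Section 2 introduces the model and the extremal problem. Section 3 states (1.1) and constructs the estimator. Section 4 treats monotone estimators, and Section 5 the least favorable contaminations. The proofs are in Appendix A.

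## 2 Setup

### 2.1 One-dimensional location

For the ideal distribution $F$ we assume throughout:

**(F)** The density $f$ is even, positive and twice continuously differentiable, and $\Lambda=-f'/f$ has a bounded, strictly positive derivative.

The normal and logistic laws are examples. Under (F), $f$, $f'$ and $f''$ decay exponentially. We observe

$$X_i=\theta+(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di},\qquad i=1,\dots,n,$$

where $X_i^{\rm id}\sim F$, $U_i\sim{\rm Bin}(1,\varepsilon)$ and $X_i^{\rm di}\sim H$ are all independent. The law $H$ is arbitrary, while $F$ and $\varepsilon$ are known.

With probability $\varepsilon^n$ every observation is contaminated, so the unconditional maximal MSE is infinite. Following Ruckdeschel (2010c), we therefore condition on $K=\sum U_i<n/2$ and put

$$R_n(S_n)=\sup_{\theta,H}\ {\rm E}\big[(S_n-\theta)^2\,\big|\,K<n/2\big].\tag{2.1}$$

The excluded event has exponentially small probability.

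Let $g=(1-\varepsilon)f$ and $G=(1-\varepsilon)F$, and define

$$B=G^{-1}(\tfrac12),\quad \sigma=\frac1{2g(B)},\quad \lambda=\Lambda(B),\quad p^*(x)=g(|x|-B),\quad I=\int\Lambda(|x|-B)^2p^*(x)\,dx.\tag{2.2}$$

The law $P^*$ with density $p^*$ is the one in Huber's argument: it lies in the neighborhoods of both $\theta=B$ and $\theta=-B$. Its Fisher information for location is $I$. By Taylor's formula,

$$\sigma\big(2G(B+x)-1\big)=x-\tfrac\lambda2x^2+O(|x|^3).\tag{2.3}$$

### 2.2 An extremal problem

**Lemma 2.1.** *Let $0<\eta<1/8$.*

*(a) There is an odd function $V$ with $|V|\le1$ and $V(\infty)=1$, such that $V'$ is a Schwartz function, $\widehat{V'}(\omega)=0$ for $|\omega|\ge2\pi(1+\eta)$, and*
$$m_V:=\int y\,\big({\rm sgn}\,y-V(y)\big)\,dy\le\tfrac16+\eta.$$

*(b) There is an even Schwartz function $z\le1$ such that $\hat z(\omega)=0$ for $|\omega|\le2\pi(1-\eta)$, and*
$$m_z:=\int|y|\,z(y)\,dy\ge\tfrac16-\eta.$$

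The function $V$ will give the scores and $z$ the contamination. The common value $1/6$ makes the upper and lower bounds meet.

## 3 Higher order expansion of the minimax MSE

### 3.1 Main theorem

**Theorem 3.1.** *Assume (F) and fix $0<\varepsilon<1/2$. Then (1.1) holds, the infimum being over all estimators, randomized or not. It is attained to this accuracy by nonrandomized, translation equivariant estimators.*

The theorem follows from Theorems 3.2 and 5.1 on letting $\eta\to0$.

### 3.2 Construction of the estimator

Fix $0<\eta<1/8$ and $V$ as in Lemma 2.1. Choose a smooth, odd, compactly supported $\chi$ with

$$\int\chi'\,dP^*=1,\qquad v:=\int\chi^2\,dP^*\le(1+\eta)/I.$$

It is obtained by approximating $-p^{*\prime}/(Ip^*)$ in $L_2(P^*)$ and rescaling. Necessarily $v\ge1/I$. Put

$$\chi_-(x)=2\chi(x)\mathbf 1_{\{x<0\}}+2\int_0^\infty\chi\,dP^*,\qquad \chi_+(x)=-\chi_-(-x).$$

Both functions have mean zero under $P^*$, and their average is $\chi$.

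Let $k=\lceil1/\eta\rceil$, and let $N$ be the largest multiple of $k$ not exceeding $n-n/\log^2n$. Set

$$\tau^2=\frac{v}{N(1-1/k)},\qquad\rho=n^{-1/2}\log^2n,\qquad\kappa=n^{-\eta},\qquad\ell=n^{-1/2+\eta/4}.$$

Define $\Delta>0$ and the odd function $\psi$ by

$$\Delta^2=\frac{4\pi^2(1+\eta)^2\tau^2}{(\frac12-2\eta)\log n},\qquad\widehat{\psi'}(\omega)=\widehat{V'}(\Delta\omega)\,e^{\tau^2\omega^2/2}.\tag{3.1}$$

Thus convolving $\psi$ with $\mathcal N(0,\tau^2)$ gives $V(\cdot/\Delta)$.

**Local estimator.** Split $X_1,\dots,X_N$ into $k$ blocks of equal size. Let $\mu_j$ be the average of $\chi(X_i)$ outside block $j$. Put

$$T=\frac1k\sum_{j=1}^k\Big[\mu_j+\frac{\sigma k}N\sum_{i\in\text{block }j}\psi(X_i-\mu_j)\Big],\qquad M_c=\frac\sigma N\sum_{i\le N}{\rm sgn}(X_i)\mathbf 1_{\{|X_i|>c\}},$$

$$L_\pm=\frac1N\sum_{i\le N}\chi_\pm(X_i),\qquad Q=(L_+-M_0)^2-(L_--M_0)^2,$$

$$S^\circ=(1-\kappa)T+\kappa M_\ell-\tfrac\lambda8Q.\tag{3.2}$$

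Here $T$ is a one-step version of the median. Sampling error in the starting value $\mu_j$ blurs the scores, and (3.1) undoes most of the blurring. The term $Q$ offsets the effect of a bias in $\mu_j$. The term $M_\ell$ reduces the bias when contamination sits near the center, where $\psi$ is large.

**Global estimator.** Let $\hat P$ be the empirical law of $X_{N+1},\dots,X_n$, and consider the compact set

$$\hat\Theta=\Big\{t:\ \hat P(J)\ge\int_Jg(x-t)\,dx-2\rho\ \text{ for all intervals }J\Big\}.$$

If $\hat\Theta$ is empty, put $S'=X_1$. Otherwise let $[m-a,m+a]$ be its convex hull, and put

$$S'=\begin{cases}m,&a\le B,\\ m+S^\circ(X_1-m,\dots,X_N-m),&a>B.\end{cases}$$

Finally, let $S_n^\eta$ be the projection of $S'$ onto $[{\rm Med}_n-B-1,\ {\rm Med}_n+B+1]$. Here ${\rm Med}_n$ is the sample median, with the midpoint convention for even $n$.

**Theorem 3.2.** *The estimator $S_n^\eta$ is translation equivariant, and*
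$$R_n(S_n^\eta)\le B^2+\sigma^2/n+\big(B\lambda m_V+o(1)\big)\Delta^2.$$

If first $n\to\infty$ and then $\eta\to0$, we have $\Delta^2\,n\log n\to8\pi^2/I$. This gives the upper bound in (1.1).

## 4 Consequences: higher order optimality

### 4.1 Monotone estimators

Let $\mathcal M_n$ be the class of translation equivariant estimators that are nondecreasing in each observation. It contains the M-estimators with monotone scores, the convex combinations of order statistics, and the Hodges–Lehmann estimator.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, both $\inf_{S_n\in\mathcal M_n}R_n(S_n)$ and $R_n({\rm Med}_n)$ equal*
$$B^2+(1+B\lambda)\sigma^2/n+o(1/n).$$

Comparison with Theorem 3.1 gives the following.

**Corollary 4.2.** *To reach the minimax MSE for sample size $n$, a monotone equivariant estimator needs at least $(1+B\lambda-o(1))\,n$ observations.*

So Pfanzagl's principle fails on fixed neighborhoods. The median is first order minimax but not second order minimax, and no adjustment of a clipping height removes the defect.

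### 4.2 Illustration

For $F=\mathcal N(0,1)$ we have $\lambda=B$ and $I=1-B/\sigma$. Rounded values are as follows.

| $\varepsilon$ | $B^2$ | $\sigma^2$ | $4\pi^2B\lambda/(3I)$ | $1+B\lambda$ |
|---|---|---|---|---|
| 0.10 | 0.0195 | 1.98 | 0.285 | 1.02 |
| 0.25 | 0.186 | 3.36 | 3.19 | 1.19 |
| 0.40 | 0.936 | 11.1 | 17.3 | 1.94 |

The factor $1+B\lambda$ tends to infinity as $\varepsilon\to1/2$. The third term is only logarithmically smaller than the second, and we make no claim for $S_n^\eta$ at moderate sample sizes.

### 4.3 Comparison with shrinking neighborhoods

For small $\varepsilon$, the product $B\lambda$ is of order $\varepsilon^2$. Under the formal substitution $\varepsilon=r/\sqrt n$, the cost of monotonicity enters $nR_n$ at order $r^2/n$. This is beyond the $n^{-1/2}$ terms that determine the second order optimal clipping height in Ruckdeschel (2010a). Our theorems do not cover that regime.

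That paper also allows the contaminating law to vary with $i$. Our lower bounds remain valid for such larger neighborhoods. Theorem 3.2 uses a common law $H$, as in Huber (1964).

## 5 Ramifications: comb contaminations

Fix $\eta$ and $z$ as in Lemma 2.1. In this section and in A.4, we define $J$, $\Omega$, $\Delta$ and $a$ by

$$J=n(I+\eta),\quad\Omega^2=(\tfrac12+2\eta)J\log n,\quad\Delta=\frac{2\pi(1-\eta)}\Omega,\quad a=B+\frac{\sigma^2}{Bn}+\frac{\lambda m_z\Delta^2}2.\tag{5.1}$$

Again $\Delta^2\,n\log n\to8\pi^2/I$ as $\eta\to0$. For $x>0$ let

$$h(x)=1-\frac{g(x+a)}{g(x-a)},\qquad c(x)=\min\{1,(n^{1/4}x-1)_+\},$$

$$r(x)=(1-c(x))\,h(x)\,z(x/\Delta)+c(x)\,t,$$

and let $r(x)=0$ for $x\le0$. Put

$$p(x)=g(|x|-a),\qquad p_+=(1-r)\,p,\qquad p_-(x)=p_+(-x).$$

The constant $t$ is determined by $\int p_+=1$. Draw a fair sign $s$ and, independently, $\mu\sim\mathcal N(0,1/(\eta n))$. Given these, let

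$$\theta=\mu-sa,\qquad X_i=\mu+\xi_i,\qquad\xi_i\ \text{i.i.d. with density }p_s.\tag{5.2}$$

**Theorem 5.1.** *For large $n$ we have $p_s\ge g(\cdot+sa)$, so (5.2) defines a prior on $(\theta,H)$. This prior yields*
$$\inf_{S_n}R_n(S_n)\ge B^2+\sigma^2/n+\big(B\lambda m_z-o(1)\big)\Delta^2.$$

For the $z$ constructed in A.2, the contamination near the center of the data is a comb with teeth $\Delta$ apart. It lies to the right of the center if $s=1$, and to the left if $s=-1$. The comb allows the two candidate locations to move further apart. A statistician who knew $\mu$ could exploit it to learn about $s$. But $\mu$ can be estimated only to order $n^{-1/2}$, which blurs the teeth.

The random shift is indispensable. No argument based on two parameter values, with whatever contaminations, can produce the third term.

**Proposition 5.2.** *If $\theta$ in (2.1) is restricted to two known values, the minimax MSE is at most $B^2+\sigma^2/n+O(n^{-2})$, uniformly in those values.*

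## A Proofs

Auxiliary symbols are local to their subsection. For random variables, $\|\cdot\|_q$ is the $L_q$ norm. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure.

### A.1 Standard inequalities

Besides Hoeffding's inequality we use three known bounds.

First, the empirical distribution function of $j$ i.i.d. observations is within $\rho$ of the true one, uniformly, with probability at least $1-2e^{-2j\rho^2}$ (Massart, 1990).

Second, integrating Bernstein's inequality gives, for i.i.d. $\xi_i$, bounded $b$ and $q<\infty$,

$$\Big\|\sum_{i\le n}\big(b(\xi_i)-{\rm E}\,b(\xi_i)\big)\Big\|_q\le C_q\big(\sqrt n\,\|b(\xi_1)\|_2+\sup|b|\big).\tag{A.1}$$

Third, consider a regular one-parameter family with Fisher information at most $I_0$ for $|\gamma|\le L/\sqrt n$. Give $\gamma$ the prior density proportional to $\cos^2(\pi\sqrt n\,\gamma/(2L))$ on this interval. Apply the van Trees inequality (Gill and Levit, 1995) to the projection of an estimator $\hat\gamma$ onto the interval. For $n$ observations and any $\hat\gamma$, possibly randomized, this gives

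$${\rm E}\min\{(\hat\gamma-\gamma)^2,\ 4L^2/n\}\ge\frac1{n(I_0+\pi^2/L^2)}.\tag{A.2}$$

### A.2 Proof of Lemma 2.1

Let $\zeta$ be an even Schwartz function with $0\le\zeta\le1$, $\zeta(0)=1$ and $\hat\zeta$ supported in $[-1,1]$. The normalized square of the Fourier transform of a smooth, even, nonnegative bump on $[-\frac12,\frac12]$ is one.

(a) Vaaler (1985, Lemma 5 and Theorem 6) shows that the odd function

$$V_0(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{j\ne0}\frac{{\rm sgn}\,j}{(x-j)^2}+\frac2x\Big)$$

satisfies $|V_0|\le1$ and has an integrable derivative. Moreover, $\frac12\widehat{V_0'}(2\pi t)=\pi t(1-|t|)\cot\pi t+|t|$ for $|t|<1$, and this transform vanishes for $|t|\ge1$.

The identity $\sum_j(x-j)^{-2}=\pi^2/\sin^2\pi x$ and the trapezoidal rule give, as $x\to\infty$,

$$1-V_0(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big)=O(x^{-3}).$$

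By integration by parts and dominated convergence,

$$\int y\,({\rm sgn}\,y-V_0(y))\,dy=\lim_{\omega\to0}\frac{2-\widehat{V_0'}(\omega)}{\omega^2}=\frac16.$$

Let $V_1$ be odd with $V_1'=2\zeta/\int\zeta$, and put $V=V_1+\zeta(\cdot/M)(V_0-V_1)$. This is a pointwise convex combination of $V_0$ and $V_1$, so $|V|\le1$. All derivatives of $V_0-V_1$ are bounded. Hence the second summand is a Schwartz function, with spectrum in $|\omega|\le2\pi+1/M$. By dominated convergence, $m_V\to1/6$ as $M\to\infty$.

(b) Let $\Phi(y)=1+2\sum_{j=1}^l(1-j/l)\cos2\pi jy\ge0$ be the Fejér kernel, and put $z=\zeta(\cdot/M)(1-\Phi)$. Then $z\le1$, and $\hat z$ vanishes for $|\omega|\le2\pi-1/M$. Two integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty y\,\zeta(y/M)\cos\omega y\,dy\to-\omega^{-2}\qquad(M\to\infty).$$

So $m_z\to\pi^{-2}\sum_{j\le l}(1-j/l)j^{-2}$, which tends to $1/6$ as $l\to\infty$. ∎

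### A.3 Proof of Theorem 3.2

Equivariance is clear from the construction. We work under the unconditioned i.i.d. law.

**Step 1: localization.** Let $\mathcal E_1$ be the event that the distribution function of $\hat P$ is within $\rho$ of the true one. Let $\mathcal E_2=\{|{\rm Med}_n-\theta|\le B+1\}$. Both complements have negligible probability.

On $\mathcal E_2$ we have $|S_n^\eta-\theta|\le|S'-\theta|$. On $\{K<n/2\}$ we have $|S_n^\eta-\theta|\le B+1+\max_i|X_i^{\rm id}|$. By Cauchy–Schwarz, the complements of $\mathcal E_1$ and $\mathcal E_2$ contribute negligibly to (2.1). So it suffices to bound the MSE of $S'$ given $X_{N+1},\dots,X_n$, uniformly on $\mathcal E_1$.

On $\mathcal E_1$ we have $\theta\in\hat\Theta$. If $a\le B$, the loss is at most $B^2$. Otherwise translate so that $m=0$, and let $P$ be the law of an observation. Since $\pm a\in\hat\Theta$, splitting any interval $J$ at zero gives

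$$P(J)\ge\int_Jg(|x|-a)\,dx-8\rho.$$

The choice $J=\mathbb R$ shows $a\le B+C\rho$. Hence $P(J)\ge P^*(J)-C\rho$ for all $J$. Applying this to complementary half-lines yields

$$\sup_x\big|P(-\infty,x]-P^*(-\infty,x]\big|\le C\rho,\qquad|\theta|\le B+C\rho.\tag{A.3}$$

In particular, $|\int b\,d(P-P^*)|$ is at most $C\rho$ times the total variation of $b$. It remains to bound ${\rm E}(S^\circ-\theta)^2$ under (A.3).

**Step 2: the scores.** Put $A=n^{1/4-\eta}$. By (3.1), $e^{\tau^2\omega^2/2}\le A$ on the spectrum of $\psi'$, and $\tau^2/\Delta^2=O(\log n)$. So every derivative of $\omega\mapsto\widehat{\psi'}(\omega/\Delta)$ is $\tilde O(A)$. Fourier inversion gives, for each $j$,

$$|\psi(x)-{\rm sgn}\,x|+\Delta|\psi'(x)|=\tilde O(A)\,(1+|x|/\Delta)^{-j}.\tag{A.4}$$

Second moments add under convolution, so

$$\int y\,({\rm sgn}\,y-\psi(y))\,dy=\tfrac12\int y^2\psi'(y)\,dy=m_V\Delta^2-\tau^2.\tag{A.5}$$

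By (A.3), $\delta:=\int\chi\,dP=O(\rho)$ and ${\rm Var}\,\mu_1=\tau^2+O(\rho/n)$. As $\mu_1$ is an average of bounded i.i.d. variables, for $|\omega|\le C/\Delta$ we have

$${\rm E}\,e^{-i\omega(\mu_1-\delta)}=e^{-\tau^2\omega^2/2}\big(1+O(\rho\omega^2/n+|\omega|^3/n^2)\big).$$

Insert this into $\psi(x)=\frac1{2\pi}\int\widehat{\psi'}(\omega)\,\omega^{-1}\sin(\omega x)\,d\omega$. Uniformly in $x$,

$$\bar\psi(x):={\rm E}\,\psi(x-\mu_1)=V\big((x-\delta)/\Delta\big)+\tilde O(n^{-1/2}).\tag{A.6}$$

Also $|\mu_j|\le C\rho$ outside an event of negligible probability. By (A.4), therefore, $\bar\psi(x)-1$ is negligible uniformly for $x>\ell$.

**Step 3: locations away from $\pm B$.** The density $p^*$ is even and bounded. So by (A.3), $M_0$, $M_\ell$ and $L_\pm$ are $\tilde O(n^{-1/2})$ in $L_4$, and $\|Q\|_2=\tilde O(n^{-1})$. By (A.3) and (A.6),

$${\rm E}\,T=\delta+\sigma\int\bar\psi\,dP=\tilde O(n^{-1/2}).$$

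The total variation of $\psi$ is $\tilde O(A)$. Given $\mu_j=t$, the $j$th bracket in $T$ thus has mean $\tilde O(A(\rho+|t|))$ and variance $\tilde O(A^2/n)$. Altogether,

$${\rm E}\,S^\circ=\tilde O(n^{-1/2}),\qquad{\rm E}(S^\circ)^2=o(n^{-1/2}).$$

Hence there is $\rho_1=\tilde O(n^{-1/2})$ such that the MSE is at most $B^2$ whenever $|\theta|\le B-\rho_1$.

Since $S^\circ$ is odd, we may now assume $\theta=-B+\nu$ with $\nu=\tilde O(n^{-1/2})$. Write $dP=g(x-\theta)\,dx+d\tilde H$, where $\tilde H$ has mass $\varepsilon$. Put $w=\tilde H(-\infty,\ell]$. By (A.3),

$$w=O(\rho+|\nu|+\ell^2)=\tilde O(n^{-1/2}).$$

**Step 4: bias.** Put $\Gamma(t)=t+\sigma\int\psi(x-t)g(x-\theta)\,dx+\sigma\varepsilon$. Then

$$\Gamma(t)=t+\sigma\big(1-2G(B+t-\nu)\big)+\sigma\int(\psi-{\rm sgn})(y)\,g(B+t-\nu+y)\,dy.$$

Expand $g$ to first order in $y$. Using (2.3), (A.4), (A.5) and $\sigma g'(B)=-\lambda/2$, we get

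$$\Gamma(t)=\nu+\tfrac\lambda2\big[(t-\nu)^2-\tau^2+m_V\Delta^2\big]+O\big(|t-\nu|^3+|t-\nu|/n+n^{-5/4}\big).\tag{A.7}$$

Now ${\rm E}\,T={\rm E}\,\Gamma(\mu_1)+\sigma\int(\bar\psi-1)\,d\tilde H$. Since $V\le1$, Step 2 gives

$${\rm E}\,T\le\nu+\tfrac\lambda2(\delta-\nu)^2+\tfrac\lambda2m_V\Delta^2+\tilde O(n^{-1/2}w+n^{-5/4}).\tag{A.8}$$

Next, ${\rm E}\,M_c=\sigma\big(1-P(-\infty,c]-P(-\infty,-c)\big)$. So (2.3) yields

$${\rm E}\,M_0=\nu+O(\nu^2+w),\qquad{\rm E}\,M_\ell\le\nu-\sigma w+O(\ell^2).\tag{A.9}$$

On $x<0$ we have $p^*(x)=g(x+B)$. Expanding $g(x+B-\nu)$ in $\nu$ and using $2\int_{-\infty}^0\chi'\,dP^*=1$ gives ${\rm E}\,L_-=\nu+O(\nu^2+w)$. Also ${\rm E}\,L_+=2\delta-{\rm E}\,L_-$. The variances of $L_+-M_0$ and $L_--M_0$ agree under $P^*$ by symmetry, so under $P$ they differ by $O(\rho/n)$. Therefore

$${\rm E}\,Q=4(\delta-\nu)^2+\tilde O(n^{-1/2}w+n^{-3/2}).\tag{A.10}$$

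Insert (A.8)–(A.10) into (3.2). The total coefficient of $(\delta-\nu)^2$ is nonpositive, and $\kappa\ell^2=n^{-1-\eta/2}$. Thus

$${\rm E}\,S^\circ-\theta\le B+\tfrac\lambda2m_V\Delta^2-\tfrac12\kappa\sigma w+o(\Delta^2).$$

The left side is positive by Step 3. Hence

$$({\rm E}\,S^\circ-\theta)^2\le B^2+B\lambda m_V\Delta^2-\tfrac12B\kappa\sigma w+o(\Delta^2).\tag{A.11}$$

**Step 5: variance.** The difference $T-M_0$ is the average over $j$ of

$$\mu_j+\frac{\sigma k}N\sum_{i\in\text{block }j}\big(\psi(X_i-\mu_j)-{\rm sgn}\,X_i\big).$$

These terms are bounded by $\tilde O(A)$, so it suffices to condition on $\mu_j=t$ with $|t|\le C\rho$. By (A.4), (A.7) and (A.9), the conditional mean is

$$\Gamma(t)+\sigma\int(\psi(x-t)-1)\,d\tilde H-{\rm E}\,M_0=\tilde O(n^{-1}+Aw).$$

The conditional variance is at most

$$\frac Cn\int(\psi(x-t)-{\rm sgn}\,x)^2\,dP=\tilde O\Big(\frac{A^2\Delta+\rho+A^2w}n\Big)=\tilde O(n^{-1-2\eta}).$$

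We have $A^2w^2=\tilde O(n^{-2\eta}w)$. Also $\|M_\ell-M_0\|_2=O(\ell)$, because $P[-\ell,\ell]=O(\ell)$. With the bound on $Q$ from Step 3, it follows that

$${\rm E}(S^\circ-M_0)^2=\tilde O(n^{-1-\eta}+n^{-2\eta}w).$$

Since ${\rm Var}\,M_0\le\sigma^2/N$,

$${\rm Var}\,S^\circ\le\Big(1+\frac1{\log^2n}\Big)\frac{\sigma^2}N+(1+\log^2n)\,{\rm E}(S^\circ-M_0)^2\le\frac{\sigma^2}n+o(\Delta^2)+o(\kappa)\,w.$$

On adding (A.11), the total coefficient of $w$ is negative. This proves the theorem. ∎

### A.4 Proof of Theorem 5.1

**Step 1: the densities.** By (F), $h$ is increasing, and $h(x)=2\lambda x+O(x^2+x/n)$. The condition $\int p_+=1$ says

$$\int rp=2G(a)-1=(a-B)/\sigma+O(n^{-2}).$$

The first summand of $r$ contributes $\lambda m_z\Delta^2/(2\sigma)+O(\Delta^3)$, and $\int_0^\infty cp=\frac12+O(n^{-1/4})$. Thus

$$t=\frac{2\sigma}{Bn}+O(n^{-5/4}).$$

Since $z\le1$ and $t\le h(n^{-1/4})$, we have $r\le h$ on $x>0$. Hence $p_s\ge g(\cdot+sa)$, which is the first assertion. Directly from the definition,

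$$\sup|r|=O(\Delta),\qquad|r'(x)|\le C(1+|x|/\Delta)^{-2},\qquad\int(1+|x|)\,|p_s-p|\,dx=O(1/n).\tag{A.12}$$

The odd function $\phi=\frac12\log(p_+/p_-)$ equals $\frac12\log(1-r)$ on $x>0$. With $b_0(x)=-\lambda x\,z(x/\Delta)$, this gives

$$\phi(x)=-\frac\sigma{Bn}\,{\rm sgn}\,x+b_0(x)+O\big(n^{-5/4}+n^{-1}\mathbf 1_{\{|x|\le2n^{-1/4}\}}\big).\tag{A.13}$$

Put

$$Z={\rm E}[s\mid\mu,\xi]=\tanh\sum_i\phi(\xi_i),\qquad Z_1=-\frac\sigma{Bn}\sum_i{\rm sgn}\,\xi_i,\qquad Z_2=\sum_ib_0(\xi_i).$$

For bounded odd $b$, (A.12) gives $n|\int bp_s|\le C\sup|b|$. So (A.1), applied given $s$, holds for such $b$ without centering. It follows that $\|\sum\phi(\xi_i)\|_6=O(n^{-1/4})$, and that the remainders in (A.13) sum to $O(n^{-5/8})$ in $L_2$. As $|\tanh y-y|\le|y|^3$,

$$\|Z-Z_1-Z_2\|_2=O(n^{-5/8}),\qquad\|Z_1\|_2=\frac\sigma{B\sqrt n}+O(n^{-3/2}).\tag{A.14}$$

The term $Z_2$ is much larger than $Z_1$. The next lemma shows that it averages out when only $X=(X_1,\dots,X_n)$ is given.

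**Lemma A.1.** *With $e_n=n^{-1/2}\log^{-5/4}n$, we have $\|{\rm E}[Z_2\mid X]\|_2=O(e_n)$.*

*Proof.* By Jensen's inequality we may condition on $s$ as well. We compare the posterior of $\mu$ with a normal law through the differential equation of Stein (1972).

*(i) Oscillating sums.* Let $b$ be a Schwartz function with $\hat b=0$ on $[-\Omega,\Omega]$. By Parseval's identity,

$$\Big|\int b(x-y)p_s(x)\,dx\Big|\le\|b\|_{L^2}\|p_s'\|_{L^2}/\Omega\le Cn^{-1/2}\|b\|_{L^2}.$$

So (A.1) gives, uniformly in $y$,

$$\Big\|\sum_ib(\xi_i-y)\Big\|_q\le C_q\big(\sqrt n\,\|b\|_{L^2}+\sup|b|\big).\tag{A.15}$$

The transform $\hat b_0$ vanishes on $[-\Omega,\Omega]$. Hence $-b_0$ has a Schwartz primitive $b_1$ with the same property. Put $Y(u)=\sum_ib_1(X_i-u)$, so that $Y'(\mu)=Z_2$. By scaling and (A.15),

$$\sup_y\|Y(\mu+y)\|_8=O(n^{1/2}\Delta^{5/2}).\tag{A.16}$$

*(ii) The posterior score.* Write $\Lambda_s=-p_s'/p_s$ and $\Lambda_0=-p'/p$. Given $(X,s)$, the logarithmic derivative of the posterior density, evaluated at $\mu$, is

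$$\mathcal S=-\eta n\mu+\sum_i\Lambda_s(\xi_i).$$

Put $\hat\mu=J^{-1}\sum_i\Lambda_0(X_i)$ and $D=\mu-\hat\mu$, and let

$$\mathcal R=\mathcal S+JD=\sum_i\big(\Lambda_s(\xi_i)-\Lambda_0(\xi_i+\mu)\big)+nI\mu.$$

The function $\Lambda_0(x)={\rm sgn}(x)\Lambda(|x|-a)$ is Lipschitz apart from a jump at zero. By (A.12),

$$|\Lambda_s(x)-\Lambda_0(x+\mu)|\le C\big((1+|x|/\Delta)^{-2}+|\mu|+\mathbf 1_{\{|x|\le|\mu|\}}\big).$$

The map $\mu\mapsto\int\Lambda_0(x+\mu)p(x)\,dx$ vanishes at zero. Its derivative $\int p(x-\mu)\,d\Lambda_0(x)$ is Lipschitz and equals $I+O(1/n)$ at zero. Together with $\int\Lambda_sp_s=0$ and (A.12), this gives ${\rm E}[\mathcal R\mid\mu,s]=O(1+n\mu^2)$.

Apply (A.1) given $(\mu,s)$, and then integrate over $\mu$. For every $q$,

$$\|\mathcal R\|_q=O(n^{1/4}),\qquad\|D\|_q=O(n^{-1/2}).\tag{A.17}$$

The second bound follows from the first because $\|\mathcal S\|_q=O(\sqrt n)$.

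*(iii) The normal average.* Let $\varphi$ be the density of $\mathcal N(0,1/J)$. Put

$$\bar Z=\int Y'(u)\varphi(u-\hat\mu)\,du=\Psi(D),\qquad\Psi(y)=\sum_i(b_0*\varphi)(\xi_i+y).$$

By (5.1), $\hat\varphi\le n^{-1/4-\eta}$ on the spectrum of $b_0$. For $j=0,1$, the $j$th derivative of $b_0*\varphi$ therefore has $L^2$ norm $O(n^{-1/4-\eta}\Delta^{3/2-j})$ and supremum norm $O(n^{-1/4-\eta}\Delta^{1-j})$. By (A.15),

$$\|\Psi(y)\|_8+\Delta\|\Psi'(y)\|_8=O(n^{-1/2-\eta})$$

uniformly in $y$. Hölder's inequality and (A.17) with $q=16$ now give

$$\|\bar Z\|_4\le\|\Psi(0)\|_4+\int\Pr(|D|\ge|y|)^{1/8}\,\|\Psi'(y)\|_8\,dy=\tilde O(n^{-1/2-\eta}).\tag{A.18}$$

*(iv) Comparison.* Define

$$\Xi(u)=-\frac1{\varphi(u-\hat\mu)}\int_u^\infty\big(Y'(y)-\bar Z\big)\,\varphi(y-\hat\mu)\,dy.$$

It solves $\Xi'(u)-J(u-\hat\mu)\Xi(u)=Y'(u)-\bar Z$. For fixed $X$, both $\Xi$ and $\Xi'$ are bounded. The posterior density is locally Lipschitz and has at most Gaussian tails. Integration by parts therefore gives ${\rm E}[\Xi'(\mu)+\mathcal S\,\Xi(\mu)\mid X,s]=0$, that is,

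$${\rm E}[Z_2\mid X,s]=\bar Z-{\rm E}[\mathcal R\,\Xi(\mu)\mid X,s].\tag{A.19}$$

If $D\ge0$, integrate by parts in the definition of $\Xi(\mu)$. If $D<0$, first replace $-\int_u^\infty$ by $\int_{-\infty}^u$, which is allowed by the definition of $\bar Z$. In both cases,

$$|\Xi(\mu)|\le|Y(\mu)|+\int|Y(\mu+y)|\,J(|D|+|y|)\,e^{-Jy^2/2}\,dy+2|\bar Z|/\sqrt J.$$

So $\|\Xi(\mu)\|_4=O(n^{1/2}\Delta^{5/2})$ by (A.16)–(A.18). The $L_2$ norm of (A.19) is thus

$$\tilde O(n^{-1/2-\eta})+O(n^{3/4}\Delta^{5/2})=O(e_n).\qquad∎$$

**Step 2: the Bayes risk.** By convexity it suffices to consider a nonrandomized estimator. Let $S$ be its projection onto $[-B-2,B+2]$, and put $W=S-\mu$. Under (5.2),

$${\rm E}(S-\theta)^2=a^2+\|W\|_2^2+2a\,{\rm E}[WZ].$$

As $\mu$ is centered and independent of $\xi$, Lemma A.1 gives

$$|{\rm E}[WZ_2]|=|{\rm E}[SZ_2]|\le Ce_n\big(\|W\|_2+n^{-1/2}\big).$$

Using (A.14) and minimizing over $\|W\|_2$,

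$$\begin{aligned}{\rm E}(S-\theta)^2&\ge a^2+\|W\|_2^2-2a\|W\|_2\Big(\frac\sigma{B\sqrt n}+Ce_n\Big)-\frac{Ce_n}{\sqrt n}\\&\ge a^2-\frac{\sigma^2}n-O(n^{-1}\log^{-5/4}n).\end{aligned}$$

By (5.1), $a^2\ge B^2+2\sigma^2/n+B\lambda m_z\Delta^2$, and the error term is $o(\Delta^2)$.

The event $|\mu|>1$ contributes negligibly. Outside it, the loss of $S$ is bounded and does not exceed that of the original estimator. Conditioning on $K<n/2$ changes a bounded risk negligibly. The theorem follows. ∎

### A.5 Proof of Theorem 4.1

Take $\theta=0$. Put $q^+(u)=G^{-1}(u)-B$ for $u<1-\varepsilon$, and $q^+(u)=\infty$ otherwise. Put $q^-(u)=-q^+(1-u)$. The quantile function of every contaminated law lies between $q^--B$ and $q^++B$. By (2.3),

$$q^\pm(u)=2\sigma(u-\tfrac12)\pm2\sigma^2\lambda(u-\tfrac12)^2+O(|u-\tfrac12|^3).\tag{A.20}$$

The half-width $d=(q^+-q^-)/2$ increases in $|u-\frac12|$, because $g$ is even and decreasing on $(0,\infty)$.

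Let $u_1,\dots,u_n$ be i.i.d. uniform, and write $q(\mathbf u)=(q(u_1),\dots,q(u_n))$. Let $\mathcal E$ be the event that the middle order statistics of the $u_i$ lie in $[\frac12-c,\frac12+c]$. Here $c>0$ is so small that $|q^\pm|\le\min\{1,B/2\}$ on this interval and $2c<G(B/2)-G(-B/2)$. The complement of $\mathcal E$ has negligible probability.

**Step 1: the median.** On $[\frac12-c,\frac12+c]$, the quantile function $q$ of a contaminated law cannot take values both below $-B/2$ and above $B/2$. By symmetry assume $q\ge-B/2$ there. Then on $\mathcal E$,

$$|{\rm Med}_n(q(\mathbf u))|\le B+{\rm Med}_n(q^+(\mathbf u)).$$

By (A.20) and the moments of uniform order statistics, the last median, restricted to $\mathcal E$, has mean $\lambda\sigma^2/(2n)+o(1/n)$ and second moment $\sigma^2/n+o(1/n)$. The complement of $\mathcal E$ is handled as in Step 1 of A.3. This gives the upper bound.

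**Step 2: extreme contaminations.** Let $S_n\in\mathcal M_n$, and let $S$ be its projection onto $[{\rm Med}_n-B-1,{\rm Med}_n+B+1]$. Then $S\in\mathcal M_n$. For every contaminated law, $|S|\le\min\{|S_n|,2B+2\}$ on $\mathcal E$.

Let $H$ be a point mass at $x$, and generate the sample from $\mathbf u$ by the quantile transform. Then $S$ is monotone in $x$. Denote its limits as $x\to\pm\infty$ by $\pm B+W_\pm$. Monotonicity and equivariance give

$$W_-\le S(q(\mathbf u))\le W_+\quad\text{for every finite }q\text{ with }q^-\le q\le q^+.\tag{A.21}$$

By bounded convergence,

$$2R_n(S_n)\ge2B^2+2B\,{\rm E}[W_+-W_-;\mathcal E]+{\rm E}[W_+^2+W_-^2;\mathcal E]-o(1/n).\tag{A.22}$$

We bound both expectations by placing regular parametric models between $q^-$ and $q^+$.

**Step 3: the models.** Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(x)\le x$, $\vartheta(x)=x$ on $[0,\frac12]$ and $\vartheta=1$ on $[2,\infty]$. Put

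$$q_0=q^+-\vartheta(d)\ \text{ on }(0,\tfrac12],\qquad q_0=q^-+\vartheta(d)\ \text{ on }[\tfrac12,1).$$

Near $\frac12$ both expressions equal $(q^++q^-)/2$. So $q_0$ is twice continuously differentiable with $q_0'>0$. Its distance from both $q^+$ and $q^-$ is at least $\vartheta(d)$.

For $e\in C_c^\infty(0,1)$, the family with quantile functions $q+\gamma e$ has score $-(e/(q'+\gamma e'))'(u)$. Its Fisher information at $\gamma=0$ is $\int((e/q')')^2du$. The tent function on $[0,1]$ of height $1/q_0'(\frac12)=1/(2\sigma)$ has squared slope $\sigma^{-2}$. Given $\eta>0$, approximate it by $e/q_0'$ with $e=1$ near $\frac12$, so that the information for $q_0$ is at most $\sigma^{-2}+\eta$.

For a small fixed $\delta>0$ put $b=\delta\,\vartheta(d/\delta)$ and $q_t=q_0+tb$, $|t|\le1$. Then $0\le b\le\min\{d,\delta\}$. The derivatives $b'=O(\sqrt\delta)$ and $b''=O(1)$ vanish outside $|u-\frac12|\le C\sqrt\delta$. So, for $\delta$ and $\gamma$ small enough and all $|t|\le1$, the information for $q_t+\gamma e$ is at most $\sigma^{-2}+2\eta$, and

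$$q^-\le q_t+\gamma(e-1)\le q^+.$$

Take $L=\pi/\sqrt\eta$, and draw $\gamma$ from the prior in (A.2), independently of $\mathbf u$. Put $X^t=(q_t+\gamma e)(\mathbf u)$ and $\sigma_\eta^2=(\sigma^{-2}+3\eta)^{-1}$. By (A.21) and (A.2), for every estimator $\hat\gamma$ based on $X^t$,

$$W_-\le S(X^t)-\gamma\le W_+,\qquad{\rm E}\min\{(\hat\gamma-\gamma)^2,4L^2/n\}\ge\sigma_\eta^2/n.\tag{A.23}$$

**Step 4: the bias term.** A monotone equivariant $S$ is Lipschitz. So it is differentiable almost everywhere, with $\partial_iS\ge0$ and $\sum_i\partial_iS=1$. Each $X^t$ has a Lebesgue density. By Fubini's theorem, almost surely on $\mathcal E$,

$$W_+-W_-\ge S(X^1)-S(X^{-1})=\int_{-1}^1\sum_i\partial_iS(X^t)\,b(u_i)\,dt.$$

Uniformly in $u$, $t$ and $|\gamma|\le L/\sqrt n$,

$$b(u)\ge\big(\tfrac\lambda2-o(1)\big)\min\big\{(q_t(u)+\gamma e(u)-\gamma)^2,\ 4L^2/n\big\}.$$

For $|u-\frac12|\le n^{-1/4}$ this follows from (A.20). Elsewhere $b(u)$ is at least a constant times $n^{-1/2}$.

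Apply (A.23) to the randomized estimator that equals $X_i^t$ with probability $\partial_iS(X^t)$. Since $b$ is bounded, we obtain

$${\rm E}[W_+-W_-;\mathcal E]\ge(\lambda\sigma_\eta^2-o(1))/n.$$

**Step 5: the variance term.** If ${\rm E}[W_+-W_-;\mathcal E]>(1+B\lambda)\sigma^2/(Bn)$, then (A.22) already gives the claim. Otherwise

$${\rm E}\big[\min\{(W_+-W_-)^2,4L^2/n\};\mathcal E\big]=O(n^{-3/2}).$$

On $\mathcal E$ we have $|S(X^0)-\gamma|\le|W_\pm|+(W_+-W_-)$. So (A.23) with $\hat\gamma=S(X^0)$ and Minkowski's inequality give

$${\rm E}[W_\pm^2;\mathcal E]\ge(\sigma_\eta^2-o(1))/n.$$

All remainders are uniform in $S_n$. Insert the two bounds into (A.22) and let $\eta\to0$. ∎

### A.6 Proof of Proposition 5.2

By translation, let the two values be $\pm a$. For $a\le B$ use the estimator $0$.

For $B<a\le\log^2n$ put $\beta=2G(a)-1$ and $c=n\beta/(1+n\beta^2)$. Let $\bar s$ be the average of $2\cdot\mathbf 1_{\{X_i>0\}}-1$, and use the projection of $ac\bar s$ onto $[-a,a]$. For $\theta=a$ the loss is nonincreasing in $\bar s$, so the worst case has ${\rm E}\,\bar s=\beta$. The case $\theta=-a$ is symmetric. Up to a negligible term from conditioning, the risk is at most

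$$a^2\big((1-c\beta)^2+c^2/n\big)=\frac{a^2}{1+n\beta^2}.$$

For $a>B+1$ this is $o(1)$. For $a\le B+1$, (2.3) gives $a^2\le B^2+2B\sigma\beta+C\beta^2$. The excess over $B^2$ is then at most

$$\max_\beta\{2B\sigma\beta-(nB^2-C)\beta^2\}=\sigma^2/n+O(n^{-2}).$$

For $a>\log^2n$ use $a\,{\rm sgn}({\rm Med}_n)$. On $K<n/2$ it errs only if some $|X_i^{\rm id}|\ge a$. So its risk is at most $8a^2n(1-F(a))=o(1)$. ∎
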